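\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\sf T}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\Ry}{\mathcal{R}}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Trace}{Trace}

\title{Rational factorizations and the Ryshkov sets of convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass{90C25, 11H55, 11J83}

\keywords{copositive programming, rational factorization, Ryshkov
  polyhedron, badly approximable points}

\begin{document}

\begin{abstract}
  Rational cp-factorizations can be found by linear programming over
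  the Ryshkov set of the nonnegative orthant, which is a locally
  finite polyhedron. We prove that a proper semialgebraic cone whose
  Ryshkov set is a locally finite polyhedron has to be polyhedral. In
  dimension at least three, for proper cones defined by rational
  polynomials of degree at most two, this property characterizes the
  rational polyhedral cones. We also show that weights on the defining
  inequalities restore local finiteness for every proper cone, and we
  give a pivot rule which terminates for every rational matrix not on
  the boundary of the completely positive cone.
\end{abstract}

\maketitle

\section{Introduction}

Dutour Sikiri\'c, Sch\"urmann, and Vallentin \cite{DSV17} constructed
rational cp-factorizations of rational matrices in the interior of the
completely positive cone by adapting Voronoi's theory of perfect forms
to the nonnegative orthant. Their method led to a simplex algorithm
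\cite{DSV21} and to a theory of perfect copositive matrices
\cite{DS23}; see \cite{Op01} for a general framework. Oertel and
Sch\"urmann \cite{OS26} recently replaced the orthant by other convex
cones. This raises the question:
\textit{For which cones does the method work?}

Let $K \subseteq \R^n$ be a \emph{proper cone}, that is, a closed and
pointed convex cone with nonempty interior. We denote its dual cone by
$K^*$ and put $K_\Z = K \cap \Z^n \setminus \{0\}$. On the space
$\mathcal{S}^n$ of symmetric matrices we use
$\langle A, B\rangle = \Trace(AB)$, and we write $B[x] = x\T B x$. The
cones
\[
\CP_K = \cone\{xx\T : x \in K\}, \qquad
\COP_K = \{B \in \mathcal{S}^n : B[x] \geq 0 \text{ for all } x \in K\}
\]
are proper and dual to each other. A \emph{rational factorization} of
$A$ is a finite sum $A = \sum_i \alpha_i v_i v_i\T$ with
$\alpha_i \in \Q_{\geq 0}$ and $v_i \in K_\Z$. The method finds one by
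minimizing $\langle A, B \rangle$ over the \emph{Ryshkov set}
\[
\Ry_K = \{B \in \mathcal{S}^n : B[v] \geq 1 \text{ for all } v \in K_\Z\}.
\]

It rests on two properties, established for the orthant in
\cite[Lemmas~2.3 and~2.4]{DSV17}. The first is the inclusion
$\Ry_K \subseteq \interior(\COP_K)$. Following \cite{OS26} we then say
that $K$ is \emph{IR}, for ``interior Ryshkov''. The second is that
$\Ry_K$ is a \emph{locally finite polyhedron}: its intersection with
every polytope is a polytope. Oertel and Sch\"urmann show that the
first property implies the second and that rationally generated cones
are IR. They also give an example for which both properties fail.

Our main result says that this failure is the rule.

\begin{theorem}
\label{thm:main}
Let $K \subseteq \R^n$ be a proper cone which is not polyhedral.
Suppose that $K$ is semialgebraic, or more generally definable in an
o-minimal expansion of the real field, or that its boundary is of
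class $C^2$ outside the origin. Then $K$ is not IR, and $\Ry_K$ is not
a locally finite polyhedron.
\end{theorem}

This applies to all non-polyhedral second-order, semidefinite, power,
and exponential cones, in any position relative to the lattice. The
reason behind it is a theorem on Diophantine approximation from inside
a convex set.

\begin{theorem}
\label{thm:bad}
Under the assumptions of Theorem~\ref{thm:main}, the set
\[
\Bigl\{\ell \in \bd(K^*) : \inf_{v \in K_\Z} \|v\| \, \ell\T v > 0\Bigr\}
\]
has full Hausdorff dimension $n-1$.
\end{theorem}

For instance, let $C \subseteq \R^d$ be a semialgebraic convex body
which is not a polytope. Then there is a set of objective vectors $c$
of Hausdorff dimension $d$, each having an $\varepsilon > 0$ with
\[
\max_{x \in C} c\T x - c\T \frac{p}{q} \geq \frac{\varepsilon}{q^2}
\quad \text{for all } p \in \Z^d,\ q \in \Z_{>0}
\text{ with } \frac{p}{q} \in C.
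\]
For the unit ball the exponent $2$ cannot be lowered, by a theorem of
Kleinbock and Merrill \cite{KM15}.

The proof uses the classical combination of a simplex lemma with a
Cantor construction, which goes back to Davenport and Schmidt; see
\cite{KTV06}. The closest work of this kind known to us is that of
Fishman, Kleinbock, Merrill, and Simmons \cite{FKMS18}, who treat
rational points lying on a nondegenerate manifold. Here we have to
control all rational points of a convex body, and its curvature may be
degenerate everywhere.

Some regularity assumption is necessary in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:generic}
Let $n \geq 3$. The convex bodies $C \subseteq \R^{n-1}$ for which
$\cone(\{1\} \times C)$ is IR form a comeagre set in the Hausdorff
metric. In particular, there are IR cones whose base is strictly
convex and has a $C^1$ boundary.
\end{theorem}

For cones defined over the rationals we can say more.

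\begin{theorem}
\label{thm:rational}
Let $n \geq 3$ and let $K \subseteq \R^n$ be a proper cone given by a
Boolean combination of polynomial inequalities with rational
coefficients.
\begin{enumerate}
\item[(a)] If the polynomials have degree at most two, the following
  are equivalent: $K$ is IR; $\Ry_K$ is a locally finite polyhedron;
  $K$ is generated by finitely many rational vectors.
\item[(b)] If $K$ is IR, then it is polyhedral, and each extreme ray
  is spanned by a rational vector or by a vector $a + \alpha b$, where
  $a, b \in \Q^n$ and $\alpha$ is an algebraic number whose continued
  fraction has unbounded partial quotients.
\end{enumerate}
Conversely, if a real number $\alpha$ has unbounded partial quotients,
then, for a suitable choice of the sign, the cone generated by
$e_1 + \alpha e_2, \pm e_2, e_3, \ldots, e_n$ is IR.
\end{theorem}

So there is an IR cone which is semialgebraic over $\Q$ but not
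rational polyhedral if and only if some algebraic number has unbounded
partial quotients. This is an old problem, see \cite{Wa04}, which as
far as we know is still open. We do not classify the irrational
polyhedral IR cones completely.

Finally, the method can be repaired. For $0 \leq \sigma < 2$ let
\[
\Ry_K^\sigma = \{B \in \mathcal{S}^n : B[v] \geq \lceil \|v\|^\sigma
\rceil \text{ for all } v \in K_\Z\},
\]
so that $\Ry_K^0 = \Ry_K$.

\begin{theorem}
\label{thm:repair}
Let $K \subseteq \R^n$ be a proper cone. Suppose that
$1 < \sigma < 2$, or that $\sigma = 0$ and $K$ is IR. Then
$\Ry_K^\sigma$ is a locally finite polyhedron contained in
$\interior(\COP_K)$. Moreover, there is an explicit pivot rule with
which the simplex method on $\Ry_K^\sigma$ stops for every rational
$A \notin \bd(\CP_K)$. It returns a rational factorization of $A$, or a
rational $W \in \COP_K$ with $\langle A, W\rangle < 0$.

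For $n \geq 3$ and $\sigma \leq 1$ there are proper cones with
$\Ry_K^\sigma \not\subseteq \interior(\COP_K)$.
\end{theorem}

For the orthant and $\sigma = 0$ this proves
\cite[Conjecture~3.2]{DSV21}. The rule is the parametric one of Gass
and Saaty \cite{GS55}. We make no claim about the number of pivot steps
or about their cost.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:bad}}

Rational vectors are dense in $K$, so $\Ry_K \subseteq \COP_K$. The
interior of $\COP_K$ consists of the forms which are positive on
$K \setminus \{0\}$. We will use the following obstruction.

\begin{lemma}
\label{lem:faces}
Suppose there is a bounded infinite family of matrices $B_i \in \Ry_K$
and there are nonzero vectors $x_i \in K$ such that $B_i[x_j] = 0$
holds exactly when $i = j$. Then $K$ is not IR, and $\Ry_K$ is not a
locally finite polyhedron.
\end{lemma}

\begin{proof}
  The first claim follows from $B_i[x_i] = 0$. Let $\mathcal{P}$ be
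  the intersection of $\Ry_K$ with a cube containing all $B_i$. Since
  $\mathcal{P} \subseteq \COP_K$, the sets
  $\{B \in \mathcal{P} : B[x_j] = 0\}$ are faces of $\mathcal{P}$.
  They are pairwise different, so $\mathcal{P}$ is not a polytope.
\end{proof}

For the rest of this section $K$ is as in Theorem~\ref{thm:main}. In
particular $n \geq 3$. After a real linear change of coordinates,
\[
K = \{q(1,a) : q \geq 0,\ a \in C\}
\]
for a convex body $C \subseteq \R^{n-1}$, and $\Z^n$ has become some
lattice $\Lambda$. On $K$ the coordinate $q$ is bounded above and below
by positive multiples of the norm. With the support function
$h(c) = \max_{a \in C} c\T a$ we have
$K^* = \{(s,-c) : s \geq h(c)\}$.

\begin{lemma}
\label{lem:rank}
There is a nonempty open set on which $h$ is of class $C^2$ and its
Hessian has constant rank $m \geq 1$.
\end{lemma}

\begin{proof}
  It suffices to find an open set on which $h$ is $C^2$ and the
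  Hessian does not vanish identically, because the rank is constant
  near a point where it is maximal.

  Let $K$ be definable. By cell decomposition
  \cite[Chapter~7]{vdD98} there are finitely many connected open sets,
  with dense union, on which $h$ is $C^2$. If the Hessian vanished on
  all of them, then $h$ would agree on each with an affine function.
  Being convex, $h$ would be the maximum of these functions, and $K^*$
  and $K$ would be polyhedral.

  Now let $\bd(C)$ be of class $C^2$. At a point of $C$ farthest from
  the origin all principal curvatures are positive, so the Gauss map
  is a local $C^1$ diffeomorphism there. On the corresponding unit
  normals $\nabla h$ is its inverse. This gives the claim.
\end{proof}

We choose coordinates so that this open set contains $(0,\ldots,0,1)$.
We regard $a \in \R^{n-1}$ as the affine function
$a(\xi) = (\xi,1)\T a$ of $\xi \in \R^{n-2}$, and we put
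\[
u(\xi) = h(\xi,1) = \max_{a \in C} a(\xi).
\]
Since $h$ is positively homogeneous, the Hessian of $u$ also has rank
$m$ near $0$. After a further linear change we may write
$\xi = (\eta,\zeta) \in \R^m \times \R^{n-2-m}$ and assume
$\nabla^2 u(0) = \left(\begin{smallmatrix} I & 0\\ 0 & 0
  \end{smallmatrix}\right)$.
For small $\eta$ let $t_\eta$ be the affine function tangent to $u$ at
$(\eta,0)$. It belongs to $C$, because an element of $C$ attaining the
maximum $u(\eta,0)$ is tangent to $u$ there.

We fix $\theta \in (0,1/2]$ with the following property: For every
unit vector $(c_0,c_1,c_2) \in \R \times \R^m \times \R$, the unit
ball of $\R^m$ contains a closed ball of radius $\theta$ on which
\begin{equation}
\label{eq:theta}
\bigl| c_0 + c_1\T y - \tfrac12 c_2 \|y\|^2 \bigr| > 5\theta.
\end{equation}
Such a $\theta$ exists, since none of these polynomials is zero and
the unit sphere is compact.

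The next lemma is the convex case of the classical fact that a graph
whose Hessian has constant rank is ruled \cite{HN59}. Its second part
is trivial if $m = n-2$.

\begin{lemma}
\label{lem:ruled}
There is $\rho \in (0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] For $\|\eta\| \leq 3\rho$ the Hessian of
  $\eta \mapsto u(\eta,0)$ differs from $I$ by at most $\theta$ in
  operator norm.
\item[(ii)] For $\|\eta\| \leq \rho$ there is a matrix $M_\eta$,
  depending continuously on $\eta$, such that $u = t_\eta$ at all
  points $(\eta + M_\eta\zeta, \zeta)$ with $\|\zeta\| \leq \rho$. On
  this domain the map
  $(\eta,\zeta) \mapsto (\eta + M_\eta\zeta, \zeta)$ is bi-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
  Part (i) follows from continuity. The map
  $(\eta,\zeta) \mapsto (\nabla_\eta u(\eta,\zeta),\zeta)$ has
  derivative $I$ at $0$. So it has a local $C^1$ inverse
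  $(p,\zeta) \mapsto (g(p,\zeta),\zeta)$, defined on a product
  $U_1 \times U_2$ of small open balls.

  Fix $p$ and let $G$ be the graph of $g(p,\cdot)$ over $U_2$. Its
  tangent vectors are annihilated by the first $m$ rows of
  $\nabla^2 u$. These rows are independent and the rank is $m$, so the
  tangent vectors lie in the kernel of $\nabla^2 u$. Hence $\nabla u$
  is constant on $G$, and $u$ agrees on $G$ with one of its tangent
  functions $t$. The set $\{u = t\}$ is convex. As
  $\nabla^2_{\eta\eta} u$ is positive definite along $G$, this set
  meets each slice $\R^m \times \{\zeta\}$ with $\zeta \in U_2$ in
  only one point. So $G$ is convex, and $g(p,\cdot)$ is affine.

  For $p = \nabla_\eta u(\eta,0)$ this gives
  $g(p,\zeta) = \eta + M_\eta\zeta$ and $t = t_\eta$, where
  $M_\eta = \partial_\zeta g(p,0)$. The map in (ii) is the composition
  of $(\eta,\zeta) \mapsto (\nabla_\eta u(\eta,0),\zeta)$ with the
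  inverse above, so it is a $C^1$ diffeomorphism near $0$.
\end{proof}

Let $D_0 = \{\eta \in \R^m : \|\eta\| \leq \rho\}$. The following
lemma is the main step.

\begin{lemma}
\label{lem:step}
There is $\delta > 0$ such that every closed ball $D \subseteq D_0$ of
radius $r$ contains a closed ball $D'$ of radius $\theta r$ with
\[
(u-a)(\eta,0) > \theta^2 r^2
\]
for all $\eta \in D'$ and all $q(1,a) \in K \cap \Lambda$ with
$0 < q \leq \delta/r$.
\end{lemma}

\begin{proof}
  Let $\eta_0$ be the center of $D$, and write $t = t_{\eta_0}$ and
  $M = M_{\eta_0}$. We say that $v = q(1,a) \in K \cap \Lambda$ with
  $0 < q \leq \delta/r$ is \emph{close at} $y$, where $\|y\| \leq 1$,
  if $(u-a)(\eta_0 + ry,0) \leq \theta^2r^2$. Define $b_0, b_1, b_2$
  by
  \[
  (a - t)(\eta_0 + rz + M\zeta, \zeta) = r^2 (b_0 + b_1\T z + b_2\T \zeta).
  \]

  \smallskip

  First we locate a vector which is close at $y$. Put
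  \[
  F(z) = r^{-2}(u-t)(\eta_0 + rz,0), \qquad
  H(z) = F(z) - b_0 - b_1\T z.
  \]
  We have $F(0) = 0$ and $\nabla F(0) = 0$. By
  Lemma~\ref{lem:ruled}~(i), $\|\nabla^2 F - I\| \leq \theta$ for
  $\|z\| \leq 2$. Hence
  \[
  \|\nabla F(y) - y\| \leq \theta, \qquad
  \bigl|F(y) - \tfrac12\|y\|^2\bigr| \leq \theta/2.
  \]
  Since $a \leq u$, the function $H$ is nonnegative, and
  $H(y) \leq \theta^2$. For every unit vector $e$, Taylor's formula
  gives
  \[
  0 \leq H(y - \theta e) \leq \theta^2 - \theta\, e\T\nabla H(y) + \theta^2,
  \]
  so $\|\nabla H(y)\| \leq 2\theta$. From
  $b_1 = \nabla F(y) - \nabla H(y)$ and $b_0 = F(y) - H(y) - b_1\T y$
  we get
  \begin{equation}
  \label{eq:locate}
  \|b_1 - y\| \leq 3\theta, \qquad
  \bigl|b_0 + \tfrac12 \|y\|^2\bigr| \leq 4\theta.
  \end{equation}
  By Lemma~\ref{lem:ruled}~(ii) we have $a \leq u = t$ at the points
  $(\eta_0 + M\zeta,\zeta)$ with $\|\zeta\| \leq \rho$. So
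  $b_0 + \rho\|b_2\| \leq 0$, and altogether
  \begin{equation}
  \label{eq:size}
  |b_0| \leq 3, \qquad \|b_1\| \leq 3, \qquad \|b_2\| \leq 3/\rho.
  \end{equation}

  \smallskip

  Next we show that, for small $\delta$, any $m+2$ close vectors
  $v_1, \ldots, v_{m+2}$ are linearly dependent. They may be close at
  different points. The assignment
  \[
  q(1,a) \mapsto q\,(1,\ rb_1,\ r^2b_0,\ r^2b_2)
  \]
  extends to a linear automorphism $L$ of $\R^n$: it subtracts $qt$
  from the affine function $qa$ and then performs the substitution
  $(\eta,\zeta) \mapsto (\eta_0 + \eta + M\zeta,\zeta)$. Since
  $\eta_0$, $M$, and $t$ range over bounded sets, $\|L^{-1}\|$ is
  bounded independently of $D$.

  Consider the matrix with columns $Lv_i$. By \eqref{eq:size} its
  entries are bounded in absolute value by $\delta/r$ in the first
  row, by $3\delta$ in the next $m$ rows, and by $3\delta r/\rho$ in
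  the remaining rows. Every minor of order $m+2$ uses at least one of
  the remaining rows. As $r \leq \rho \leq 1$, it is at most
  $(m+2)!\,(3\delta/\rho)^{m+2}$ in absolute value. Therefore
  \[
  \|v_1 \wedge \dots \wedge v_{m+2}\| \leq \Gamma \delta^{m+2},
  \]
  with $\Gamma$ independent of $D$ and $\delta$. This exterior product
  lies in the lattice $\bigwedge^{m+2}\Lambda$. So it vanishes once
  $\delta$ is small enough, and we fix such a $\delta$.

  \smallskip

  Finally, $q(1,b_1,b_0) \in \R^{m+2}$ depends linearly on $v$. Since
  the close vectors span a space of dimension at most $m+1$, there is
  a unit vector $(c_0,c_1,c_2)$ such that
  $c_0 + c_1\T b_1 + c_2b_0 = 0$ for all of them. If some vector is
  close at $y$, then \eqref{eq:locate} and the Cauchy--Schwarz
  inequality give
  \[
  \bigl|c_0 + c_1\T y - \tfrac12c_2\|y\|^2\bigr|
  = \bigl|c_1\T(y - b_1) - c_2(b_0 + \tfrac12\|y\|^2)\bigr| \leq 5\theta.
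  \]
  So no vector is close at a point of the ball provided by
  \eqref{eq:theta}. We let $D'$ be the image of this ball under
  $y \mapsto \eta_0 + ry$.
\end{proof}

\begin{lemma}
\label{lem:cantor}
For every $s$ with $0 < s < m$ there are a compact set
$E \subseteq D_0$ of Hausdorff dimension at least $s$ and a number
$\varepsilon > 0$ such that
\[
q^2 (u-a)(\eta,0) \geq \varepsilon \quad \text{for all } \eta \in E
\text{ and all nonzero } q(1,a) \in K \cap \Lambda.
\]
\end{lemma}

\begin{proof}
  There is $\kappa > 0$ such that, for all small $\beta > 0$, a ball
  of radius $\theta$ in $\R^m$ contains $N \geq (\kappa/\beta)^m$
  closed balls of radius $\beta$ with mutual distances at least
  $\beta$. Choose $\beta < 1$ so small that $N \geq \beta^{-s}$, and
  put $r_j = \rho\beta^j$.

  The only ball of level $0$ is $D_0$. For each ball $D$ of level $j$
  we place $N$ balls of level $j+1$ inside the ball $D'$ of
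  Lemma~\ref{lem:step}. They have radius $r_{j+1}$ and mutual
  distances at least $r_{j+1}$. Let $E$ be the set of points which lie
  in a ball of every level. We give mass $N^{-j} \leq \beta^{js}$ to
  each ball of level $j$. A set of diameter less than $r_j$ meets at
  most one of them, so the mass distribution principle
  \cite[Chapter~4]{Fa03} shows that $E$ has dimension at least $s$.

  Let $\eta \in E$, let $q(1,a) \in K \cap \Lambda$ be nonzero, and
  let $j \geq 0$ be minimal with $q \leq \delta/r_j$. Then
  $(u-a)(\eta,0) > \theta^2r_j^2$. If $j \geq 1$, then
  $qr_j > \beta\delta$. If $j = 0$, then $qr_j \geq q_0\rho$, where
  $q_0 > 0$ is the minimum of $q$ on the nonzero vectors of
  $K \cap \Lambda$. So we can take
  $\varepsilon = \theta^2\min\{\beta\delta, q_0\rho\}^2$.
\end{proof}

For $\xi \in \R^{n-2}$ let $\ell_\xi = (u(\xi), -\xi, -1) \in \bd(K^*)$.
For $v = q(1,a)$ we have $\ell_\xi\T v = q\,(u-a)(\xi)$.

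\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take $E$ and $\varepsilon$ from Lemma~\ref{lem:cantor}. For $\eta$
  in the infinite set $E$ define a quadratic form and a vector by
  \[
  B_\eta[v] = \varepsilon^{-1} q \cdot \ell_{(\eta,0)}\T v, \qquad
  x_\eta = (1,t_\eta) \in K,
  \]
  where $q$ is the first coordinate of $v$. The forms $B_\eta$ are
  bounded, and they lie in the Ryshkov set by
  Lemma~\ref{lem:cantor}. Since $u(\cdot,0)$ is strictly convex on
  $D_0$, the value
  $B_\eta[x_{\eta'}] = \varepsilon^{-1}(u - t_{\eta'})(\eta,0)$
  vanishes exactly when $\eta = \eta'$. Now apply
  Lemma~\ref{lem:faces}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
  Take $s$, $E$, and $\varepsilon$ as in Lemma~\ref{lem:cantor}. For
  $\eta \in E$ and $a \in C$ the function
  $\zeta \mapsto (u-a)(\eta + M_\eta\zeta,\zeta)$ is affine and
  nonnegative for $\|\zeta\| \leq \rho$, by
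  Lemma~\ref{lem:ruled}~(ii). So for $\|\zeta\| \leq \rho/2$ it is at
  least half of its value at $0$. Hence the set in the theorem contains
  all vectors
  \[
  \lambda\,\ell_{(\eta + M_\eta\zeta,\,\zeta)} \quad \text{with }
  \eta \in E,\ \|\zeta\| \leq \rho/2,\ 1 \leq \lambda \leq 2.
  \]
  This parametrization is bi-Lipschitz, so the dimension is at least
  $s + (n-2-m) + 1$. Let $s$ tend to $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}

We return to the standard lattice $\Z^n$. The next lemma contains two
facts from \cite{DSV17, OS26} which we need from now on. We include
the short proofs because we also use a weighted version.

\begin{lemma}
\label{lem:known}
Let $K$ be a proper cone.
\begin{enumerate}
\item[(i)] If $K$ is generated by finitely many rational vectors, then
  it is IR.
\item[(ii)] If $0 \leq \sigma < 2$ and
  $\Ry_K^\sigma \subseteq \interior(\COP_K)$, then $\Ry_K^\sigma$ is a
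  locally finite polyhedron. Near each of its points all but finitely
  many of its defining inequalities hold strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
  (i) Let the columns of $G$ be nonzero integral generators of $K$,
  and let $B \in \Ry_K$. As $K$ is pointed, $G\T BG$ is at least $1$
  on all nonzero nonnegative integral vectors. By
  \cite[Lemma~2.3]{DSV17} it is then positive on all nonzero
  nonnegative real vectors. So $B$ is positive on $K \setminus \{0\}$.

  (ii) Let $\Pi$ be a polytope meeting $\Ry_K^\sigma$, and let
  $\mathcal{P} = \Pi \cap \Ry_K^\sigma$. By compactness there are
  $\mu > 0$ and an open neighborhood $\mathcal{N}$ of $\mathcal{P}$
  such that $B[v] \geq \mu\|v\|^2$ for all $B \in \mathcal{N}$ and
  $v \in K$. So all but finitely many of the inequalities hold
  strictly on $\mathcal{N}$. The others cut out of $\Pi$ a polytope
  $\mathcal{P}'$ with $\mathcal{P}' \cap \mathcal{N} = \mathcal{P}$.
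  Thus $\mathcal{P}$ is open and closed in $\mathcal{P}'$, and
  $\mathcal{P} = \mathcal{P}'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
  For a convex body $C$ let $K(C) = \cone(\{1\} \times C)$. Let
  $\Sigma(C)$ be the compact set of matrices $B$ of norm $1$ with
  $\min_{a \in C} B[(1,a)] = 0$. The cone $K(C)$ is IR if and only if
  every $B \in \Sigma(C)$ has infimum $0$ on $K(C)_\Z$.

  We call a finite set $F \subseteq \Z^n \setminus \{0\}$
  \emph{$j$-good} for $C$ if every $B \in \Sigma(C)$ has $B[v] < 1/j$
  for some $v \in F$. If $C_i \to C$ and $B_i \in \Sigma(C_i)$, then
  every limit point of the $B_i$ lies in $\Sigma(C)$. So, for fixed
  $F$, being $j$-good is an open condition on $C$. Consequently the set
  $\mathcal{U}_j$ of bodies $C$ which have a $j$-good set inside
  $\interior(K(C))$ is open.

  Let $C$ be a rational polytope. By Lemma~\ref{lem:known}~(i) and
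  compactness it has a $j$-good set $F \subseteq K(C)$. If we add a
  sufficiently small ball around the origin to $C$, then $F$ stays
  $j$-good and lies in the interior of the new cone. Hence
  $\mathcal{U}_j$ is dense. All bodies in $\bigcap_j \mathcal{U}_j$
  give IR cones.

  The last claim follows because the convex bodies form a Baire space
  in which the strictly convex bodies with $C^1$ boundary are comeagre,
  by a theorem of Klee \cite{Kl59}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rational}}

We need a special case of Schmidt's theorem on simultaneous
approximation \cite{Sc70}.

\begin{theorem}
\label{thm:schmidt}
Let $\alpha_1, \alpha_2$ be real algebraic numbers such that
$1, \alpha_1, \alpha_2$ are linearly independent over $\Q$. Then there
is $c > 0$ with
$\max_i |k\alpha_i - p_i| \geq c\,|k|^{-2/3}$ for all integers
$p_1, p_2$ and $k \neq 0$.
\end{theorem}

We also use that an irrational number $\alpha$ has bounded partial
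quotients if and only if $|k|\,|k\alpha - p|$ is bounded away from
zero for integers $p$ and $k \neq 0$. We fix a linear form $q$ with
$q(v) \geq \|v\|$ on $K$.

\begin{proof}[Proof of part (a)]
  By Lemma~\ref{lem:known} it remains to consider a cone $K$ for which
  $\Ry_K$ is a locally finite polyhedron. It is polyhedral by
  Theorem~\ref{thm:main}, and we have to show that its facets are
  rational.

  Suppose that a facet is given by a linear form $\ell$, nonnegative
  on $K$, which is not proportional to a rational form. One of the
  nonzero polynomials defining $K$ vanishes on this facet and so is
  divisible by $\ell$. Hence $\ell$ has at most two conjugates up to
  scaling. We may therefore assume $\ell = \ell_1 + \sqrt{d}\,\ell_2$,
  with linearly independent integral forms $\ell_1, \ell_2$ and a
  positive nonsquare integer $d$.

  Let $U = \ker \ell_1 \cap \ker \ell_2$. For $v \in K_\Z \setminus U$
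  the integer $\ell_1(v)^2 - d\,\ell_2(v)^2$ is nonzero. So
  $q(v)\ell(v)$ is bounded away from zero for these $v$. The facet has
  dimension $n-1 \geq 2$, and $U$ has dimension $n-2$. So the facet
  contains a closed segment $S$ which is disjoint from $U$ and has
  linearly independent endpoints. For $x \in S$ put
  \[
  B_x[v] = q(v)\ell(v) + \dist(v,\R x)^2.
  \]
  For $v \in K_\Z \cap U$ the second term is bounded away from zero,
  uniformly in $x \in S$. So a fixed multiple of all the $B_x$ lies in
  $\Ry_K$. For $x, x' \in S$ we have $B_x[x'] = 0$ exactly when
  $x = x'$. This contradicts Lemma~\ref{lem:faces}.
\end{proof}

\begin{proof}[Proof of part (b)]
  The cone is polyhedral by Theorem~\ref{thm:main}. The unit vectors
  on its extreme rays form a finite set definable over $\Q$, so their
  coordinates are algebraic.

  Let $x$ span an extreme ray. Choose a linear form $\ell$ with
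  $\ell(x) = 0$ and $\ell(g) \geq \|g\|$ for the generators $g$ of all
  other extreme rays. Then $\ell(v) \geq \dist(v,\R x)$ on $K$. The
  quadratic form $q(v)\ell(v)$ vanishes at $x$, so none of its
  multiples lies in $\Ry_K$. Hence
  \begin{equation}
  \label{eq:ray}
  \inf_{v \in K_\Z} \|v\| \dist(v,\R x) = 0.
  \end{equation}

  After renumbering the coordinates and scaling by a nonzero factor we
  may assume $x_1 = 1$. Then
  $|v_i - x_iv_1| \leq \Gamma\dist(v,\R x)$ for a constant $\Gamma$ and
  all $i$. In particular, vectors with $v_1 = 0$ do not contribute to
  \eqref{eq:ray}. By Theorem~\ref{thm:schmidt} the coordinates of $x$
  span a $\Q$-vector space of dimension at most two. If the dimension
  is two, then $x = a + \alpha b$ with $a, b \in \Q^n$ and some
  irrational coordinate $\alpha = x_i$. By \eqref{eq:ray} its partial
  quotients are unbounded.
\end{proof}

\begin{proof}[Proof of the converse]
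  There are integers $p_j$ and $k_j \to \infty$ with
  $k_j|k_j\alpha - p_j| \to 0$. We may assume that all $p_j - k_j\alpha$
  have the same sign, and we choose this sign in the definition of the
  cone $K$. Denote its generators by $g_1, \ldots, g_n$. Then
  \[
  w_j = k_je_1 + p_je_2 = k_jg_1 + \varepsilon_jg_2, \quad \text{with }
  \varepsilon_j > 0 \text{ and } k_j\varepsilon_j \to 0.
  \]

  Let $B \in \COP_K$ vanish at $x = \sum_i \lambda_ig_i \neq 0$, where
  all $\lambda_i \geq 0$ and, after scaling, $\lambda_1 \in \{0,1\}$.
  If $\lambda_i > 0$, we can move from $x$ in both directions $\pm g_i$
  within $K$, so $x\T Bg_i = 0$.

  Fix $\tau \in (0,1)$. For each $j$, Dirichlet's approximation theorem
  gives integers $k$ and $z_2, \ldots, z_n$ with
  $1 \leq k \leq \tau^{-(n-1)}$ and $|kk_j\lambda_i - z_i| \leq \tau$.
  Then $z_i \geq 0$, and $z_i = 0$ if $\lambda_i = 0$. For large $j$
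  the vector $v = k\lambda_1w_j + \sum_{i \geq 2} z_ig_i$ lies in
  $K_\Z$. We have $v = kk_jx + y$ with
  \[
  y = k\lambda_1\varepsilon_jg_2 + \sum_{i \geq 2}(z_i - kk_j\lambda_i)g_i,
  \]
  and therefore
  \[
  B[v] = 2k^2\lambda_1k_j\varepsilon_j\,x\T Bg_2 + B[y].
  \]
  As $j \to \infty$, the upper limit of this expression is
  $O(\tau^2)$. Since $\tau$ is arbitrary, $B \notin \Ry_K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:repair}}

First let $1 < \sigma < 2$. Choose $z$ with $z + [0,1]^n \subseteq K$.
For a nonzero $x \in K$ and large $s$, let $v_s \in K_\Z$ be obtained
by rounding up the coordinates of $sx + z$. Then
$B[v_s] = s^2B[x] + O(s)$, whereas $\|v_s\|^\sigma$ has order
$s^\sigma$. So every $B \in \Ry_K^\sigma$ has $B[x] > 0$, that is,
$\Ry_K^\sigma \subseteq \interior(\COP_K)$. For $\sigma = 0$ this
inclusion is our assumption. In both cases Lemma~\ref{lem:known}~(ii)
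shows that $\Ry_K^\sigma$ is a locally finite polyhedron. It contains
$2I$ and it contains no line, so it has vertices, and these are
rational.

\smallskip

For $X \in \interior(\CP_K)$ and $\lambda \in \R$ the set
$\{B \in \COP_K : \langle X, B\rangle \leq \lambda\}$ is bounded. Hence
\begin{equation}
\label{eq:finite}
\text{only finitely many vertices $P$ of $\Ry_K^\sigma$ satisfy }
\langle X, P\rangle \leq \lambda.
\end{equation}
The inner normal cone at a vertex $P$ is the full-dimensional
polyhedral cone
\[
\mathcal{V}(P) = \cone\{vv\T : v \in K_\Z,\ P[v] = \lceil\|v\|^\sigma\rceil\}
\subseteq \CP_K.
\]

The simplex method is Procedure~3 of \cite{DSV21}, run on
$\Ry_K^\sigma$. At a vertex $P$ it does the following.
\begin{enumerate}
\item If $A \in \mathcal{V}(P)$, it stops. Carath\'eodory's theorem
  then gives a rational factorization.
\item If $\langle A, P\rangle < 0$, it returns $W = P$.
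\item Otherwise it chooses a rational inner facet normal $R$ of
  $\mathcal{V}(P)$ with $\langle A, R\rangle < 0$. If $R \in \COP_K$,
  it returns $W = R$. If not, the edge leaving $P$ in direction $R$ is
  bounded, and the method moves to its other endpoint $N$.
\end{enumerate}
In the last case $\langle A, N\rangle < \langle A, P\rangle$, so no
vertex is visited twice. We also have
$\mathcal{V}(P) \cap R^\perp \subseteq \mathcal{V}(N)$.

\smallskip

Now we describe the pivot rule. Let $P_0$ be the initial vertex, and
fix a rational matrix
$Z \in \interior(\mathcal{V}(P_0)) \subseteq \interior(\CP_K)$. At the
current vertex $P$ let
\[
s(P) = \min\{s \geq 0 : A + sZ \in \mathcal{V}(P)\}.
\]
This number exists for $P = P_0$. If $A \notin \mathcal{V}(P)$, then
$s(P) > 0$. By minimality some facet inequality is tight at $s(P)$ and
violated for smaller $s$. Its normal $R$ satisfies
\[
\langle A + s(P)Z, R\rangle = 0 \quad \text{and} \quad
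\langle Z, R\rangle > 0.
\]
The rule is to choose any such $R$. It has $\langle A, R\rangle < 0$.
If the method moves on to $N$, then $A + s(P)Z \in \mathcal{V}(N)$, so
$s(N)$ exists as well.

\smallskip

If $A \in \interior(\CP_K)$, the method stops by \eqref{eq:finite} with
$X = A$. If $A \notin \CP_K$, then, because $\CP_K$ is closed, there is
$s_0 > 0$ such that $s(P) \geq s_0$ at all visited vertices. The vertex
$P$ minimizes $\langle A + s(P)Z, \cdot\rangle$ over $\Ry_K^\sigma$, so
\[
\langle A, P\rangle + s(P)\langle Z, P\rangle \leq
\langle A, P_0\rangle + s(P)\langle Z, P_0\rangle.
\]
As long as the method does not stop we have
$\langle A, P\rangle \geq 0$, and therefore
\[
\langle Z, P\rangle \leq \langle Z, P_0\rangle + |\langle A, P_0\rangle|/s_0.
\]
By \eqref{eq:finite} with $X = Z$, only finitely many vertices satisfy
this inequality. So the method stops.

\smallskip

It remains to treat $n \geq 3$ and $\sigma \leq 1$. Let $K$ be a
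simplicial cone generated by $x = e_1 + \sqrt{2}\,e_2$ and by $n-1$
vectors with positive last coordinate. The ray of $x$ contains no
nonzero lattice vector, so $v_n \geq 1$ for all $v \in K_\Z$. Let $q$
be a linear form with $q(v) \geq \|v\|$ on $K$. The quadratic form
$2q(v)v_n$ is at least $2\|v\| \geq \lceil\|v\|^\sigma\rceil$ on
$K_\Z$, and it vanishes at $x$. So it lies in $\Ry_K^\sigma$ but not in
$\interior(\COP_K)$. \qed

\end{document}
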